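\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\IND}[1]{\mathbb{I}\{#1\}}

\begin{document}
\title{Detecting Rare Responders When the Response\\ May Depend on the Baseline}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A treatment lowers no outcome and raises a fraction $\eps$ of them by at least $\mu$. The sparse mixture model takes the responders to be a random subset of the treated. Without this assumption, we determine the smallest detectable fraction, up to constants, for every continuous baseline distribution, every $\mu$ and every sample size. A two-sample test attains it without knowing the baseline. For log-concave baselines we find and attain the exact asymptotic minimax power, which is governed by the conditional variance of the outcome given its residue modulo $\mu$. The two-sample higher criticism test is optimal up to a logarithmic factor for every baseline, while the Wilcoxon and tail-run tests lose their optimality.
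\end{abstract}

\section{Introduction}
Some treatments act on only a few of the patients who receive them \cite{conover}. Huang \cite{huang} modeled such a trial by a control sample from an unknown distribution $F$ and a treated sample from
\begin{equation}\label{mixture}
(1-\eps)F+\eps F(\cdot-\mu),
\end{equation}
and showed that, for generalized Gaussian $F$, a two-sample higher criticism test reaches the sparse detection boundary of Ingster \cite{ingster} and Donoho and Jin \cite{dj}. In \eqref{mixture}, whether a patient responds is independent of the outcome that patient would have had untreated. Randomization does not guarantee this: a drug may help only the sickest. We ask what can be detected when the dependence is arbitrary.

Let $F$ be continuous. Let $\cG(F,\eps,\mu)$ be the set of laws of
\[
Y=X'+\Delta,\qquad\text{where}\quad X'\sim F,\quad \Delta\ge0,\quad \P(\Delta\ge\mu)\ge\eps,
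\]
with no other restriction on the joint law of $(X',\Delta)$. Given independent iid samples $X_1,\dots,X_m\sim F$ and $Y_1,\dots,Y_n\sim G$, with $m\ge n\ge16$, we test
\begin{equation}\label{problem}
\cH_0:G=F\qquad\text{versus}\qquad\cH_1:G\in\cG(F,\eps,\mu).
\end{equation}
We call an alternative \emph{pure} if $\Delta\in\{0,\mu\}$, so that only the independence in \eqref{mixture} is dropped. The risk of a test is its Type I error plus its largest Type II error. A test is asymptotically powerful if its risk tends to $0$, and powerless if the limit inferior of its risk is at least $1$.

The answer is expressed through finite sets $T\subset\mathbb R$, whose points we call \emph{hurdles}. Put
\[
N_T(x)=\#\{t\in T:t<x\},\qquad U_{T,\mu}=\{x:[x,x+\mu]\cap T=\emptyset\}.
\]
A responder who starts outside $U_{T,\mu}$ must cross a hurdle, so almost surely
\begin{equation}\label{cross}
N_T(Y)-N_T(X')\ge\IND{\Delta\ge\mu}-\IND{X'\in U_{T,\mu}}.
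\end{equation}
Writing $\sigma_F$ for the standard deviation under $F$, define
\begin{equation}\label{rate}
R_n(F,\mu,T)=F(U_{T,\mu})+\frac{\sigma_F(N_T)}{\sqrt n}+\frac{|T|}{n},
\qquad
\eps^*_n(F,\mu)=\inf_T R_n(F,\mu,T)\in[1/n,1].
\end{equation}
Our main result is that $\eps_n^*(F,\mu)$ is the critical fraction for every $F$. Below a small multiple of it no test works, even one that knows $F$ (Theorem~\ref{thm:lower}). Above a large multiple, a test that knows neither $F$ nor $\eps$ works (Theorem~\ref{thm:upper}). If $\mu$ is also unknown, $n$ is replaced by $n/\log\log n$, and this cannot be avoided (Proposition~\ref{prp:loglog}). For log-concave $F$ we obtain the constant as well (Theorem~\ref{thm:exact}): the minimax power at level $\alpha$ is asymptotically
\[
\Phi\bigg(\sqrt{\frac{mn}{m+n}}\;\frac{\eps\mu}{\sqrt{\E\Var(X\mid X\bmod\mu)}}-z_\alpha\bigg),
\]
where $\Phi$ is the standard normal distribution function and $\Phi(z_\alpha)=1-\alpha$.

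Comparable guarantees in shift models need conditions on $F$. Under \eqref{mixture}, higher criticism is suboptimal for power-law tails \cite{ying}. In location estimation, the two-point testing rate can be attained adaptively for symmetric log-concave noise \cite{compton,wanggao}, but not for all symmetric unimodal noise \cite{compton}. Arbitrary dependence between effect and baseline is standard in randomization inference, where Rosenbaum \cite{rosenbaum} and Caughey et al.\ \cite{caughey} give valid rank procedures aimed at uncommon large effects. Kim et al.\ \cite{kim} note that the best scores depend on the unknown distributions, and combine several. We know of no earlier minimax result for \eqref{problem}.

The closest mathematical work concerns perturbations chosen after seeing data from a known null \cite{barni,mpv,smirnov}. In particular, Smirnov \cite{smirnov} perturbs standard normal data by $0$ or $\pm\mu$, and finds the constant fraction that can be moved undetected. He uses the parity of a lattice bin as a statistic, and builds an attack along the orbits $x+\mu\mathbb Z$. Section~\ref{sec:lc} works on the same orbits. Our effects have one sign, so they cannot cancel and vanishing fractions are detectable.

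\subsection{A benchmark: generalized Gaussian baselines}
Let $F$ have density $f(x)\propto\exp(-|x|^\gamma/\gamma)$ with $\gamma>0$, and let $\eps=n^{-\beta}$. The customary parameterizations are
\begin{align}
\mu&=(\gamma r\log n)^{1/\gamma}, & r&>0, & 1/2&<\beta<1 &&\text{(sparse)},\label{sparse}\\
\mu&=n^{s-1/2}, & 0<s&<1/2, & 0&<\beta<1/2 &&\text{(dense)}.\label{dense}
\end{align}
Corollary~\ref{cor:gg} shows that the detection boundaries for \eqref{problem}, and also for its pure alternatives alone, are
\[
r=2^\gamma(2\beta-1)\qquad\text{and}\qquad s=\beta .
\]
For the normal distribution the first is the line $r=8\beta-4$. Under \eqref{mixture} it is $\beta-1/2$ up to $\beta=3/4$ and $(1-\sqrt{1-\beta})^2$ beyond \cite{ingster,dj}. So the distinction between moderately and very sparse regimes is a product of independence. The same is true of the change in the dense boundary at $\gamma=1/2$ found in \cite{acw}.

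\subsection{The hurdle test}\label{sec:def}
Set aside $k\le n/2$ controls as a pilot sample, with order statistics $Z_1<\dots<Z_k$ and empirical law $\hat F$. Let
\[
\hat\eps(\mu)=\min_{T\subset\{Z_1,\dots,Z_k\}}R_k(\hat F,\mu,T),
\]
and let $\hat T(\mu)$ be a minimizer. The function $\hat\eps$ is a nonincreasing, right-continuous step function of $\mu\ge0$, with values in $[1/k,1]$. On the remaining data, put
\[
S(\phi)=\frac1n\sum_{j=1}^n\phi(Y_j)-\frac1{m-k}\sum_{i=k+1}^m\phi(X_i).
\]
The test with constant $c$ rejects if $S(N_T)>c\,\delta$ for some pair $(T,\delta)$ in the following list.
\begin{itemize}
\item \emph{Known $\mu$.} Take $k=\lfloor n/2\rfloor$ and the single pair $(\hat T(\mu),\hat\eps(\mu))$.
\item \emph{Unknown $\mu$.} Take $k=k_n:=\lfloor n/(2\log\log n)\rfloor$. For each integer $0\le j\le\log_2k$, let $\mu_j\ge0$ be the smallest value with $\hat\eps(\mu_j)\le2^{-j}$, if there is one, and list $(\hat T(\mu_j),2^{-j})$.
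\end{itemize}

Throughout, $\bar F=1-F$ and $Y_j=X_j'+\Delta_j$. A superscript $0$, as in $S^0$, marks a statistic computed with $X_j'$ in place of $Y_j$. We use three elementary facts.
\begin{itemize}
\item[(A)] If $|\phi(x)-\phi(y)|\le|\psi(x)-\psi(y)|$ for all $x,y$, then $\sigma_F(\phi)\le\sigma_F(\psi)$.
\item[(B)] The indicators of sets $J\subset J'$ have covariance $F(J)(1-F(J'))$.
\item[(C)] If $n\chi^2(G,F)\le\lambda^2\le1$, then $\mathrm{TV}(F^{\otimes n},G^{\otimes n})\le\frac12(e^{\lambda^2}-1)^{1/2}\le\lambda$.
\end{itemize}

\section{Lower bound}
Finding least favorable laws in a convex class is a classical idea \cite{huber}, and transport plans describe the attacks in \cite{barni}. Here we round the dual of a transport problem to a set of hurdles.

\begin{thm}\label{thm:lower}
For every continuous $F$, every $\mu>0$ and every $\eps\in(0,1]$, any test for \eqref{problem}, even one depending on $(F,\eps,\mu)$, has risk at least $1-84\,\eps/\eps_n^*(F,\mu)$.
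\end{thm}

\begin{proof}
Choose $q_1<\dots<q_{n-1}$ with $F(q_i)=i/n$, put $q_0=-\infty$ and $q_n=\infty$, and let $C_i=(q_{i-1},q_i]$. Call a pair $i<j$ \emph{long} if $q_{j-1}-q_i\ge\mu$. A \emph{plan} is an upper triangular $n\times n$ stochastic matrix $\pi$. Put
\[
g_j=\sum_i\pi_{ij},\qquad L(\pi)=\sum_{(i,j)\text{ long}}\pi_{ij}.
\]
Given $X'\in C_i$, draw $j$ with probability $\pi_{ij}$. Set $Y=X'$ if $j=i$, and otherwise draw $Y$ from $F$ conditioned on $C_j$. The law $G$ of $Y$ satisfies
\begin{equation}\label{plan}
G\in\cG(F,L(\pi)/n,\mu),\qquad n\chi^2(G,F)=\|g-\mathbf 1\|^2,
\end{equation}
where the norm is Euclidean. Let $L^*=\max\{L(\pi):\|g-\mathbf 1\|\le1\}$. We claim that
\begin{equation}\label{claim}
n\eps_n^*\le42L^*+4 .
\end{equation}

The plans form a compact convex set, so the minimax theorem gives
\[
L^*=\max_\pi\inf_{y\in\mathbb R^n}\big\{L(\pi)-\langle y,g-\mathbf 1\rangle+\|y\|\big\}=\inf_{y}B(y),
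\]
where
\[
B(y)=\|y\|+\sum_ib_i,\qquad b_i=\max_{j\ge i}\big(\IND{(i,j)\text{ long}}-y_j+y_i\big).
\]
Fix $y$ and write $B=B(y)$. It suffices to find $T$ with $nR_n(F,\mu,T)\le42B+4$.

The vector $\tilde y_i=\min_{j\ge i}y_j$ is nondecreasing. Since $0\le y_i-\tilde y_i\le b_i$, we have $\|\tilde y\|\le B$. If $(i,j)$ is long then so is $(i,j')$ for all $j'\ge j$, whence $b_i\ge1-\tilde y_j+\tilde y_i$. Let $z_i=\lfloor2\tilde y_i+1/2\rfloor$, so that $|z_i|\le4|\tilde y_i|$ and $\|z\|\le4B$. Call $i$ \emph{good} if $b_i\le1/2$. At most $2B$ indices are not good, and $z_j>z_i$ whenever $i$ is good and $(i,j)$ is long. Define
\[
T'=\{q_l:1\le l\le n-2,\ z_{l+2}>z_l\},\qquad T=T'\cup\{q_{n-1}\}.
\]

Let $w_l=z_l+z_{(l+1)\wedge n}$, so that $\|w\|\le(1+\sqrt2)\|z\|\le10B$. The function $N_{T'}$ is constant on each cell, and its increment from $C_l$ to $C_{l+1}$ is at most $w_{l+1}-w_l$. By (A),
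\[
\sqrt n\,\sigma_F(N_T)\le\|w\|+1\le10B+1,\qquad |T|\le w_n-w_1+1\le15B+1 .
\]

Next we show that $q_i\notin U_{T,\mu}$ for every good $i\le n-1$. Let $p\ge i$ be the largest index with $q_p<q_i+\mu$. If $p=n-1$, then $q_{n-1}\in T\cap[q_i,q_i+\mu]$. Otherwise $(i,p+2)$ is long, so $z_{p+2}>z_i$. Then $z_{l+2}>z_l$ for some $l\in[i,p]$, and $q_l\in T\cap[q_i,q_i+\mu]$. The set $U_{T,\mu}$ consists of at most $|T|+1$ open intervals, and an interval containing $d$ of the $q_i$ has mass at most $(d+1)/n$. Hence
\[
nF(U_{T,\mu})\le2B+|T|+1\le17B+2 .
\]
Adding the three bounds proves \eqref{claim}.

We may assume $\lambda:=84\eps/\eps_n^*\le1$. If $n\eps_n^*<8$, let $G$ be the mixture \eqref{mixture}. Then $\mathrm{TV}(F^{\otimes n},G^{\otimes n})\le n\eps\le\lambda$. Otherwise $L^*\ge n\eps_n^*/84$. Apply \eqref{plan} to $(1-\lambda)I+\lambda\pi$, where $\pi$ attains $L^*$. This gives $G\in\cG(F,\eps,\mu)$ with $n\chi^2(G,F)\le\lambda^2$, and (C) applies. In both cases the controls have the same law under the two hypotheses, so the risk is at least $1-\lambda$.
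\end{proof}

\section{The hurdle test}

\begin{thm}\label{thm:upper}
For each $\alpha\in(0,1)$ there are constants $c$ and $C$, depending only on $\alpha$, such that both versions of the hurdle test have the following property. For every continuous $F$ and $\mu>0$, the Type I error is at most $\alpha$, and the Type II error is at most $\alpha$ throughout $\cG(F,\eps,\mu)$ whenever
\[
\eps\ge C\eps_k^*(F,\mu).
\]
\end{thm}

Note that $\eps_k^*\le(n/k)\eps_n^*$. For known $\mu$ we have $n/k\le3$, so the bound matches Theorem~\ref{thm:lower}. The main point of the proof is that optimizing over all $2^k$ subsets of the pilot sample costs no logarithmic factor.

\begin{lem}\label{lem:pilot}
{\rm(a)} $\E\hat\eps(\mu)\le\eps_k^*(F,\mu)$.

{\rm(b)} For $b\ge4$, with probability at least $1-5e^{-b/2}$,
\[
R_k(F,\mu,T)\le4b\,R_k(\hat F,\mu,T)\quad\text{for all }\mu\ge0\text{ and all }T\subset\{Z_1,\dots,Z_k\}.
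\]
\end{lem}

\begin{proof}
(a) For fixed $T$, Jensen's inequality gives $\E R_k(\hat F,\mu,T)\le R_k(F,\mu,T)$. Discard the hurdles below $Z_1$, move each remaining hurdle to the largest pilot point not exceeding it, and merge duplicates. None of the three terms of $R_k(\hat F,\mu,T)$ increases.

(b) Let $u_i=F(Z_i)$, $u_0=0$ and $u_{k+1}=1$. For $0\le i\le k$, put $i^*=i\wedge(k-i)$ and $w_i=1+\sum_{l=1}^{i^*}1/l$. Consider the event
\begin{equation}\label{spacing}
k(u_{i+d+1}-u_i)\le b(d+w_i)\qquad\text{for all }i,d\ge0\text{ with }i+d\le k .
\end{equation}
The difference $u_{i+d+1}-u_i$ has the law of $u_{d+1}$, and for $0<x<k$,
\[
\P(ku_{d+1}>x)=\P(\mathrm{Bin}(k,x/k)\le d)\le2^d\E2^{-\mathrm{Bin}(k,x/k)}\le2^de^{-x/2}.
\]
Since $w_i\ge1+\log(1+i^*)$ and $b\ge4$, the event \eqref{spacing} fails with probability at most
\[
e^{-b/2}\sum_{d\ge0}(2e^{-2})^d\sum_{i=0}^k(1+i^*)^{-2}\le5e^{-b/2}.
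\]

Assume \eqref{spacing}. The case $T=\emptyset$ is trivial, so let $T=\{Z_i:i\in I\}$ be nonempty. Write $\hat R=R_k(\hat F,\mu,T)$ and $\hat\sigma=\sigma_{\hat F}(N_T)$. By the Cauchy--Schwarz inequality,
\[
\sum_{i\in I}(w_i-1)=\sum_{1\le l\le k/2}\frac{N_T(Z_{k+1-l})-N_T(Z_l)}{l}\le\Big(\frac{\pi^2}6\cdot2k\hat\sigma^2\Big)^{1/2}\le2\sqrt k\,\hat\sigma .
\]
Each component of $U_{T,\mu}$ is an open interval with left endpoint $Z_i$ for some $i\in I\cup\{0\}$, where $Z_0=-\infty$. If it contains $d$ pilot points, its mass is at most $u_{i+d+1}-u_i$. Summing \eqref{spacing} over the components,
\[
F(U_{T,\mu})\le b\Big(\hat F(U_{T,\mu})+\frac{1+|T|+2\sqrt k\,\hat\sigma}{k}\Big)\le2b\hat R .
\]
The event \eqref{spacing} also gives $ku_i\le bi$ and $k(1-u_i)\le2b(k+1-i)$. By (B),
\[
\sigma_F^2(N_T)=\sum_{i,l\in I}u_{i\wedge l}(1-u_{i\vee l})\le2b^2\big(\hat\sigma^2+|T|^2/k\big)\le2b^2k\hat R^2 .
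\]
Thus $R_k(F,\mu,T)\le(2b+\sqrt2\,b+1)\hat R\le4b\hat R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take $b\ge4$, $c=16b^2$ and $C=145b^3$. Condition on a pilot sample in the event of Lemma~\ref{lem:pilot}(b). Every listed pair then satisfies $\sigma_F(N_T)/\sqrt k+|T|/k\le4b\delta$. Let $x=bn/k$. By Bernstein's inequality, with probability at least $1-2e^{-x}$, an average of $\ell\ge n/2$ independent copies of $N_T(X)$ differs from its mean by at most
\[
\sigma_F(N_T)\sqrt{2x/\ell}+|T|x/\ell\le8b^2\delta .
\]
For known $\mu$ there is one pair and $x\ge2b$. For unknown $\mu$ there are at most $1.5\log n$ pairs and $x\ge2b\log\log n$. In both cases, with probability at least $1-6e^{-b}$,
\[
|S^0(N_T)|\le16b^2\delta\quad\text{for all listed pairs}.
\]
Hence the Type I error is at most $5e^{-b/2}+6e^{-b}$.

Now consider $\cH_1$. Some listed pair, determined by the pilot sample and $\mu$, satisfies
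\[
R_k(\hat F,\mu,T)\le\delta\le2\hat\eps(\mu).
\]
This is clear for known $\mu$. Otherwise choose $j$ with $2^{-j-1}<\hat\eps(\mu)\le2^{-j}$, and note that $\mu_j\le\mu$ and that $R_k$ is nonincreasing in $\mu$. For this pair $F(U_{T,\mu})\le4b\delta$. Each of the following fails with probability at most $1/b$:
\begin{itemize}
\item $\delta\le2b\eps_k^*$, by Lemma~\ref{lem:pilot}(a) and Markov's inequality applied to the pilot sample;
\item at most $4b^2\delta n$ of the $X_j'$ lie in $U_{T,\mu}$, by Markov's inequality given the pilot sample;
\item at least $n\eps/2$ of the $\Delta_j$ are at least $\mu$, by Chebyshev's inequality and $n\eps\ge C$.
\end{itemize}
When all these events hold, $\eps>72b^2\delta$, and \eqref{cross} gives $S(N_T)\ge\eps/2-20b^2\delta>c\,\delta$. It remains to choose $b$ with $5e^{-b/2}+6e^{-b}+3/b\le\alpha$.
\end{proof}

We return to the benchmark.

\begin{cor}\label{cor:gg}
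Let $F$ be generalized Gaussian with any $\gamma>0$. The hurdle test for unknown $\mu$, with $\alpha\to0$ slowly, is asymptotically powerful under \eqref{sparse} if $r>2^\gamma(2\beta-1)$, and under \eqref{dense} if $s>\beta$. If the strict inequalities are reversed, every test is asymptotically powerless, even against pure alternatives.
\end{cor}

\begin{proof}
Under \eqref{sparse}, take $T=\{\pm(i+\frac12)\mu:0\le i\le J\}$, with a constant $J$ large enough that $F(U_{T,\mu})=o(1/n)$. As $N_T$ is constant on $(-\mu/2,\mu/2]$, we have $\sigma_F^2(N_T)=O(\bar F(\mu/2))$, and $\bar F(\mu/2)=n^{-r/2^\gamma+o(1)}$. So
\[
\eps_n^*\le n^{-(1+r/2^\gamma)/2+o(1)}+O(1/n).
\]
Under \eqref{dense}, take $T=\mu\mathbb Z\cap[-L,L]$ with $L=(2\gamma\log n)^{1/\gamma}$. Then $F(U_{T,\mu})=o(1/n)$, $\sigma_F(N_T)=O(1/\mu)$ and $|T|=O(L/\mu)$, so $\eps_n^*=O(n^{-s})$. Above either boundary $\eps/\eps_n^*$ exceeds a positive power of $n$, and Theorem~\ref{thm:upper} applies.

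Conversely, let $h$ be a probability density with $\eps h\le f$. Given $X'=x$, set $\Delta=\mu$ with probability $\eps h(x)/f(x)$, and $\Delta=0$ otherwise. Then
\begin{equation}\label{pure}
n\chi^2(G,F)=n\eps^2\int\frac{(h(x-\mu)-h(x))^2}{f(x)}\,dx .
\end{equation}
Under \eqref{sparse}, let $h$ be uniform on $[-\mu/2,1-\mu/2]$. On this interval and its translate by $\mu$, we have $f=n^{-r/2^\gamma+o(1)}$. This exceeds $\eps$ because $r/2^\gamma<2\beta-1<\beta$, and \eqref{pure} equals $n^{1-2\beta+r/2^\gamma+o(1)}\to0$. Under \eqref{dense}, let $h$ be a fixed triangular density. Then \eqref{pure} is $O(n^{2(s-\beta)})\to0$. Conclude by (C).
\end{proof}

Heavy tails give slower rates. Suppose $f(x)\asymp(1+|x|)^{-1-p}$ with $0<p<2$, fix $\mu$, and let $L=n^{1/(2+p)}$. The hurdles $\mu\mathbb Z\cap[-L,L]$ give $\eps_n^*=O(L^{-p})$. If $\eps=o(L^{-p})$, the triangular density on $[L,2L]$ is admissible in \eqref{pure}, which is then $O(\eps^2L^{2p})\to0$. So the critical fraction is $n^{-p/(2+p)}$. For the Cauchy distribution it is $n^{-1/3}$, while under \eqref{mixture} any $\eps\gg n^{-1/2}$ is detectable \cite{huang}.

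\section{Log-concave baselines}\label{sec:lc}
Let $X\sim F$ have a log-concave density $f$ whose support is longer than $\mu$. A pure alternative does not change the residue $V=X\bmod\mu$, which suggests adjusting for $V$ as for a covariate. Define
\[
\phi_*(x)=-\frac{\sum_{i\in\mathbb Z}i\,f(x+i\mu)}{\sum_{i\in\mathbb Z}f(x+i\mu)},\qquad v=\frac{\E\Var(X\mid V)}{\mu^2}.
\]
Then $\phi_*(X)=(X-\E[X\mid V])/\mu$ has mean $0$ and variance $v$. Let $\mathcal M$ be the class of nondecreasing functions $\phi$ with $\phi(x+\mu)=\phi(x)+1$. Choose $t_0$ with $F(t_0-\mu)=\bar F(t_0)=:u\in(0,1/2)$, and put $Q=1-2u$.

\begin{lem}\label{lem:lc}
We have $\phi_*\in\mathcal M$ and, with universal constants and for all $k\ge1$,
\[
v\asymp u/Q^2,\qquad Q^{-2}\lesssim1+v,\qquad\E\phi_*(X)^4\lesssim v/Q^2,\qquad\eps_k^*(F,\mu)\lesssim\sqrt{v/k}+1/k .
\]
Moreover, for every $x$, at least one of $\sum_{i\ge1}f(x+i\mu)$ and $\sum_{i\le0}f(x+i\mu)$ is at most $2f(x)/Q$.
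\end{lem}

\begin{proof}
The identity $\phi_*(x+\mu)=\phi_*(x)+1$ is immediate. By log-concavity, the law on $\mathbb Z$ proportional to $f(x+i\mu)$ decreases with $x$ in the likelihood ratio order. Its mean is $-\phi_*(x)$, so $\phi_*$ is nondecreasing.

Let $\rho=u/(1-u)$, so that $Q\le1-\rho\le2Q$. The functions $F$ and $\bar F$ are log-concave. Hence $F(x-\mu)/F(x)$ is nondecreasing and equals $\rho$ at $t_0$, while $\bar F(x+\mu)/\bar F(x)$ is nonincreasing and equals $\rho$ at $t_0-\mu$. For $K=\lceil(X-t_0)/\mu\rceil$ this gives
\begin{equation}\label{geom}
\P(K>i)\vee\P(K<-i)\le u\rho^i\quad(i\ge0),\qquad\P(K=i)\le1-\rho\le2Q\quad(i\in\mathbb Z).
\end{equation}
Since $\phi_*(X)=K-\E[K\mid V]$, we get $v\le\E K^2\lesssim u/Q^2$ and $\E\phi_*(X)^4\le16\E K^4\lesssim u/Q^4$.

The median of $F$ lies between $t_0-\mu$ and $t_0$. At one of these two points, $\phi_*$ differs by at least $1/2$ from its value at the median. Comparing two independent copies of $X$ gives $v\ge u/8$. Next, $|\phi_*(X)|\le\sqrt{2v}$ with probability at least $1/2$. Since $K-1\le\phi_*(X)-\phi_*(t_0)\le K$, this event confines $K$ to at most $2\sqrt{2v}+2$ values. By \eqref{geom}, $Q^{-2}\lesssim1+v$, and so $u/Q^2\lesssim u+v\lesssim v$. This proves the first three relations.

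For the fourth, take
\begin{equation}\label{lattice}
T=\{t_0+i\mu:-J-1\le i\le J\},\qquad J=\lceil Q^{-1}\log(ku\vee1)\rceil\le1+\sqrt{ku}/Q .
\end{equation}
Then $F(U_{T,\mu})\le2u\rho^J\le2/k$, $\sigma_F^2(N_T)\le\E K^2\lesssim v$ by (A), and $|T|\lesssim1+\sqrt{kv}$.

Finally, take $f$ upper semicontinuous with mode $x_0$, so that $Q\le\mu f(x_0)$. For $x\ge x_0$ and $y\ge0$ we have $f(x+y)f(x_0)\le f(x)f(x_0+y)$. Integrating in $y$ gives $\sum_{i\ge1}f(x+i\mu)\le\bar F(x)/\mu\le f(x)/Q$. For $x\le x_0$ the same bound holds for the sum over $i\le-1$.
\end{proof}

To reach the exact constant we allow fractional hurdles. Take a pilot sample of size $k=\lfloor n/\log n\rfloor$, and let $\ell=\lceil\log n\rceil$, $\xi_-=Z_\ell$ and $\xi_+=Z_{k-\ell}$. For $\phi\in\mathcal M$ put
\[
\phi^\circ(x)=\phi\big((x\vee\xi_-)\wedge\xi_+\big)+\IND{x>\xi_+}.
\]
Let $\hat\phi$ minimize $\sigma_{\hat F}(\phi^\circ)$ over $\mathcal M$ up to a factor $1+1/n$. The \emph{fractional hurdle test}, which uses $\mu$ but neither $F$ nor $\eps$, rejects when
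\[
S(\hat\phi^\circ)>z_\alpha\,\sigma_{\hat F}(\hat\phi^\circ)\sqrt{1/m+1/n}.
\]

\begin{thm}\label{thm:exact}
The Type I error of the fractional hurdle test tends to $\alpha$, uniformly over all continuous null distributions. Let $(F,\eps,\mu)$ vary with $n$, with $F$ log-concave, and suppose that
\[
\eps\to0,\qquad n\eps\gg\log^2n,\qquad\sqrt{\frac{mn}{m+n}}\,\frac{\eps}{\sqrt v}\to a\in(0,\infty).
\]
Then its power is at least $\Phi(a-z_\alpha)-o(1)$, uniformly over $\cG(F,\eps,\mu)$. Conversely, there is a pure alternative in $\cG(F,\eps,\mu)$ against which every test of level $\alpha+o(1)$ over all continuous nulls has power at most $\Phi(a-z_\alpha)+o(1)$.
\end{thm}

\begin{proof}
\emph{Level.} Let $F$ be any continuous law and $u_i=F(Z_i)$. Writing uniform order statistics as ratios of sums of exponential variables, the strong law gives $\max_{i\ge\ell}|ku_i/i-1|\to0$ in probability, and likewise at the upper end. Therefore $\hat F(J)/F(J)$ and $(1-\hat F(J))/(1-F(J))$ tend to $1$, uniformly over half-lines $J$ with $(\xi_+,\infty)\subset J\subset(\xi_-,\infty)$. Up to an additive constant, each $\phi^\circ$ is the integral of the indicators of its upper level sets, which are such half-lines. By (B),
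\begin{equation}\label{ratio}
\sup_{\phi\in\mathcal M}\big|\sigma_{\hat F}(\phi^\circ)/\sigma_F(\phi^\circ)-1\big|=o_P(1).
\end{equation}
The function $\phi^\circ$ equals its minimum on $(-\infty,\xi_-]$ and its maximum on $(\xi_+,\infty)$. Hence
\[
\frac{\|\phi^\circ-\int\phi^\circ dF\|_\infty^2}{\sigma_F^2(\phi^\circ)}\le\frac1{F(\xi_-)\wedge\bar F(\xi_+)}=O_P(k/\ell)=o_P(n).
\]
The Berry--Esseen theorem, applied given the pilot sample, together with \eqref{ratio} and $k=o(m)$, shows that $S^0(\hat\phi^\circ)/(\sigma_{\hat F}(\hat\phi^\circ)\sqrt{1/m+1/n})$ is asymptotically standard normal. The bounds depend only on the $u_i$, so they are uniform in $F$.

\emph{Power.} We have $v\asymp n\eps^2\gg\eps$ and $F(\xi_-)+\bar F(\xi_+)=O_P(n^{-1}\log^2n)=o_P(\eps)$. By \eqref{ratio} and (A),
\[
\sigma_{\hat F}(\hat\phi^\circ)\le(1+o_P(1))\,\sigma_F(\phi_*^\circ)\le(1+o_P(1))\big(\sqrt v+\bar F(\xi_+)^{1/2}\big)=(1+o_P(1))\sqrt v .
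\]
If $x\in[\xi_-,\xi_+]$ and $y\ge x+\mu$, then $\hat\phi^\circ(y)\ge\hat\phi^\circ(x)+1$, whether or not $y\le\xi_+$. Counting responders gives $S(\hat\phi^\circ)\ge S^0(\hat\phi^\circ)+(1-o_P(1))\eps$ uniformly over the alternatives, and the bound on the power follows.

\emph{Converse.} By Lemma~\ref{lem:lc}, $\tau:=\eps/(vQ^2)\lesssim\eps/v+\eps\to0$. Let $\phi_M$ be $\phi_*$ truncated at $\pm M$, where $M=\tau^{-1/2}/Q$, and define $\psi(X)=\phi_M(X)-\E[\phi_M(X)\mid V]$. Then $|\psi|\le2M$. Since $\E[\phi_*(X)\mid V]=0$,
\[
\E(\phi_*-\psi)^2\le\E(\phi_*-\phi_M)^2\le M^{-2}\E\phi_*^4\lesssim\tau v .
\]
So $\E\psi^2\sim\E[\phi_*\psi]\sim v$. Put $\theta=\eps/\E[\phi_*\psi]\sim\eps/v$. As in the solution of a discrete Stein equation \cite{stein}, define
\[
h(x)=\sum_{i\ge1}(\psi f)(x+i\mu)=-\sum_{i\le0}(\psi f)(x+i\mu),\qquad\text{so that}\quad h(\cdot-\mu)-h=\psi f .
\]
Because $\psi(x+i\mu)$ is nondecreasing in $i$, one of the two expressions shows that $h(x)\ge0$. By Lemma~\ref{lem:lc}, $\theta h\le(4\theta M/Q)f$, and $4\theta M/Q\sim4\sqrt\tau\to0$. Given $X'=x$, we may therefore set $\Delta=\mu$ with probability $\theta h(x)/f(x)$, and $\Delta=0$ otherwise. Then $Y$ has density $(1+\theta\psi)f$, and
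\[
\P(\Delta=\mu)=\E\phi_*(Y)-\E\phi_*(X')=\theta\E[\phi_*\psi]=\eps .
\]

Let $G$ be this law, $\eta=n/(m+n)$ and $H=(1-\eta)F+\eta G$. With $w=\theta\psi/(1+\eta\theta\psi)$, we have $dF/dH=1-\eta w$ and $dG/dH=1+(1-\eta)w$. Here $\int w\,dH=0$, $\|w\|_\infty\to0$, and
\[
\big(m\eta^2+n(1-\eta)^2\big)\int w^2dH\sim\frac{mn}{m+n}\,\frac{\eps^2}v\to a^2 .
\]
Under the null in which both samples come from $H$, the log-likelihood ratio of $F^{\otimes m}\otimes G^{\otimes n}$ thus converges in law to $\mathcal N(-a^2/2,a^2)$. The Neyman--Pearson lemma finishes the proof.
\end{proof}

Two limits help to read the constant. First, $\phi_*(x)-x/\mu$ has oscillation at most $1$, so $v\sim\Var(X)/\mu^2$ when $F$ is fixed and $\mu\to0$. The reciprocal of the variance thus takes the place of the Fisher information. Second, for standard normal $F$ and $\mu\to\infty$,
\[
v=\sum_{d\ge1}d^2\int\frac{f(x)f(x+d\mu)}{\sum_if(x+i\mu)}\,dx\sim\frac\pi2\,\bar F(\mu/2).
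\]
Indeed, the term $d\ge2$ is at most $2d^2\bar F(d\mu/2)$, and these terms are negligible in total. For $d=1$, substitute $x=-\mu/2+2y/\mu$ and use dominated convergence with $\int dy/(2\cosh y)=\pi/2$.

The usual averaging over scales \cite{spokoiny} shows that the price paid in Theorem~\ref{thm:upper} for not knowing $\mu$ is necessary.

\begin{prp}\label{prp:loglog}
Let $F$ be standard normal and known. There are pairs $(\eps_j,\mu_j)$, depending on $n$, with $\eps_j\gtrsim\eps_{k_n}^*(F,\mu_j)$ and $\eps_j\gtrsim\sqrt{\log\log n}\;\eps_n^*(F,\mu_j)$, such that every test is asymptotically powerless against $\bigcup_j\cG(F,\eps_j,\mu_j)$.
\end{prp}

\begin{proof}
For $2\le j\le\frac12\log_2n$, let $\bar F(\mu_j/2)=2^{-j}$ and $\eps_j=\frac14(2^{-j}n^{-1}\log\log n)^{1/2}$. By Lemma~\ref{lem:lc}, $v\asymp2^{-j}\ge n^{-1/2}$, and both inequalities follow. Let $A_j=\{x:2^{-j-1}<F(x)\le2^{-j}\}$. When $X'\in A_j$, set $Y=-X'$ with probability $2^{j+1}\eps_j\le1$, and set $Y=X'$ in all other cases. This defines $G_j\in\cG(F,\eps_j,\mu_j)$ with $n\chi^2(G_j,F)=\frac14\log\log n$. The functions $dG_j/dF-1$ have disjoint supports. So the average of the $G_j^{\otimes n}$ has $\chi^2$ divergence $O((\log n)^{1/4}/\log n)\to0$ from $F^{\otimes n}$.
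\end{proof}

\section{Other tests}
We now see how the rank tests of \cite{huang} behave in \eqref{problem}. As in that paper, assume $n/(m+n)\to\eta\in(0,1/2]$. Let $F_m$, $G_n$ and $H_{m+n}$ be the control, treated and pooled empirical distribution functions.

\subsection{The two-sample higher criticism test}
The statistic is
\[
\mathrm{HC}=\sup_{t:\,0<H_{m+n}(t)<1}\sqrt{\frac{mn}{m+n}}\,\frac{F_m(t)-G_n(t)}{\sqrt{H_{m+n}(t)(1-H_{m+n}(t))}} .
\]
We reject when $\mathrm{HC}\ge\sqrt{3\log\log n}$. Under the null this event has probability tending to $0$, by \cite{finner,jaeschke}; see the proof of Theorem~1 in \cite{huang}.

\begin{prp}\label{prp:hc}
For any sequence $(F,\eps,\mu)$ with $F$ continuous, the test is asymptotically powerful if
\[
\eps\gg\sqrt{\log n\,\log\log n}\;\eps_n^*(F,\mu).
\]
For $F$ as in Section~\ref{sec:lc}, it suffices that $\eps\gg\sqrt{v/k_n}+1/k_n$.
\end{prp}

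\begin{proof}
Let $k=k_n$ and $e(t)=\sqrt{F(t)\bar F(t)/k}+1/k$. We first show that it is enough to find $T$ with
\begin{equation}\label{hccond}
\eps\ge A\Big(F(U_{T,\mu})+\sum_{t\in T}e(t)\Big),\qquad A\to\infty .
\end{equation}
Taking expectations in \eqref{cross} gives
\begin{equation}\label{sumD}
\sum_{t\in T}\big(F(t)-G(t)\big)\ge\eps-F(U_{T,\mu}).
\end{equation}
So some $t\in T$ has $D:=F(t)-G(t)\ge Ae(t)$. Then $\kappa^2:=F(t)\bar F(t)+D\le2kD^2/A$, and $p(1-p)\le\kappa^2$ for all $p\in[G(t),F(t)]$. Chebyshev's inequality gives $F_m(t)-G_n(t)=(1+o_P(1))D$. The inequalities of Jensen and Markov give $H_{m+n}(t)(1-H_{m+n}(t))=O_P(\kappa^2)$. Since $\sqrt nD/\kappa\ge\sqrt{An/(2k)}\gg\sqrt{\log\log n}$, the power tends to $1$ uniformly in $G$.

For the first statement, choose $T$ with $R_n(F,\mu,T)\le2\eps_n^*$, so that $|T|\le2n$. Let $t_1<t_2<\cdots$ be its points with $F(t)\ge1/2$. By (B), all covariances between hurdle indicators are nonnegative, and $\sigma_F^2(N_T)\ge\frac12\sum_ii\bar F(t_i)$. Hence
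\[
\sum_i\bar F(t_i)^{1/2}\le\Big(\sum_{i\le2n}\frac1i\Big)^{1/2}\Big(\sum_ii\bar F(t_i)\Big)^{1/2}\lesssim\sqrt{\log n}\;\sigma_F(N_T).
\]
The remaining hurdles are treated symmetrically, and \eqref{hccond} follows. For the second statement, use \eqref{lattice}. By \eqref{geom}, $\sum_{t\in T}\sqrt{F(t)\bar F(t)}\le2\sqrt u/(1-\sqrt\rho)\lesssim\sqrt v$.
\end{proof}

In particular, higher criticism attains both boundaries of Corollary~\ref{cor:gg} for every $\gamma>0$. The alternatives of Proposition~\ref{prp:loglog} have $\eps_j\asymp\sqrt{v/k_n}+1/k_n$, so no test that ignores $\mu$ improves on the second condition uniformly in $\mu$.

\subsection{The Wilcoxon and Kolmogorov--Smirnov tests}
Under \eqref{mixture}, both tests are powerful in the dense regime when $s>\beta$ \cite{huang}. The Kolmogorov--Smirnov test keeps this property: \eqref{sumD}, with the hurdles of Corollary~\ref{cor:gg}, gives $\sqrt n\sup_t(F(t)-G(t))\ge n^{s-\beta-o(1)}$. The Wilcoxon test, which rejects for large $W=(mn)^{-1}\#\{(i,j):X_i<Y_j\}$, does not.

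\begin{prp}
For generalized Gaussian $F$ under \eqref{dense}, the Wilcoxon test is asymptotically powerful if $s>2\beta$ and asymptotically powerless if $s<2\beta$.
\end{prp}

\begin{proof}
The difference $W-W^0$ is nonnegative and has mean $\E[F(Y)-F(X')]$. Let $\bar F(x_1)=\eps/4$. Responders with $|X'|\le x_1$ have probability at least $\eps/2$, so this mean is at least $\frac12\eps\mu f(x_1+\mu)=n^{s-2\beta-1/2+o(1)}$. As $\Var W=O(1/n)$ for any pair of distributions, the first claim follows. For the second, let $\bar F(x_2)=\eps$ and $\Delta=\mu\IND{X'>x_2}$. The mean is then at most $\eps\mu f(x_2)=o(n^{-1/2})$. So $\sqrt n(W-1/2)$ has the same normal limit as under the null, and no threshold separates the hypotheses.
\end{proof}

\subsection{The tail-run test}
This test rejects for large $\#\{j:Y_j>\max_iX_i\}$. Under \eqref{mixture} it is optimal in the very sparse regime \cite{huang}.

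\begin{prp}
For generalized Gaussian $F$ under \eqref{sparse}, the tail-run test is asymptotically powerful if $r>(1+\beta^{1/\gamma})^\gamma$ and asymptotically powerless if $r<(1+\beta^{1/\gamma})^\gamma$.
\end{prp}

\begin{proof}
In units of $(\gamma\log n)^{1/\gamma}$, the shift is $r^{1/\gamma}$, the largest control is $1+o_P(1)$, and the $\eps$- and $\eps/2$-quantiles of $F$ are $-\beta^{1/\gamma}+o(1)$. Suppose $r^{1/\gamma}-\beta^{1/\gamma}>1$. With probability tending to $1$, every responder starting above the $\eps/2$-quantile exceeds all controls. Their number diverges, while the statistic has null mean $n/(m+1)\le1$. Suppose instead $r^{1/\gamma}-\beta^{1/\gamma}<1$, and let $\Delta=\mu\IND{F(X')\le\eps}$. With probability tending to $1$ no responder passes the largest control, and the statistic equals its null version.
\end{proof}

Since $(1+\beta^{1/\gamma})^\gamma>2^\gamma\beta>2^\gamma(2\beta-1)$, the tail-run test misses the boundary for \eqref{problem} at every sparsity level.

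\begin{thebibliography}{99}
\bibitem{acw} E.~Arias-Castro and M.~Wang. Distribution-free tests for sparse heterogeneous mixtures. \emph{TEST}, 26:71--94, 2017.
\bibitem{ying} E.~Arias-Castro and A.~Ying. Detection of sparse mixtures: higher criticism and scan statistic. \emph{Electron. J. Stat.}, 13:208--230, 2019.
\bibitem{barni} M.~Barni and B.~Tondi. Source distinguishability under distortion-limited attack: an optimal transport perspective. \emph{IEEE Trans. Inf. Forensics Secur.}, 11:2145--2159, 2016.
\bibitem{caughey} D.~Caughey, A.~Dafoe, X.~Li and L.~Miratrix. Randomization inference beyond the sharp null: bounded null hypotheses and quantiles of individual treatment effects. arXiv:2101.09195, 2021.
\bibitem{compton} S.~Compton and G.~Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.
\bibitem{conover} W.~J. Conover and D.~S. Salsburg. Locally most powerful tests for detecting treatment effects when only a subset of patients can be expected to ``respond'' to treatment. \emph{Biometrics}, 44:189--196, 1988.
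\bibitem{dj} D.~Donoho and J.~Jin. Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.}, 32:962--994, 2004.
\bibitem{finner} H.~Finner and V.~Gontscharuk. Two-sample Kolmogorov--Smirnov-type tests revisited: old and new tests in terms of local levels. \emph{Ann. Statist.}, 46:3014--3037, 2018.
\bibitem{huang} R.~Huang. Detecting sparse heterogeneous mixtures in a two-sample problem. arXiv:2011.13496, 2020.
\bibitem{huber} P.~J. Huber and V.~Strassen. Minimax tests and the Neyman--Pearson lemma for capacities. \emph{Ann. Statist.}, 1:251--263, 1973.
\bibitem{ingster} Y.~I. Ingster. Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.}, 6:47--69, 1997.
\bibitem{jaeschke} D.~Jaeschke. The asymptotic distribution of the supremum of the standardized empirical distribution function on subintervals. \emph{Ann. Statist.}, 7:108--115, 1979.
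\bibitem{kim} D.~Kim, Y.~Su, J.~Bowers and X.~Li. Randomization tests for distributions of individual treatment effects via combined rank statistics. arXiv:2605.08027, 2026.
\bibitem{mpv} S.~Mendelson, G.~Paouris and R.~Vershynin. Can we spot a fake? Preprint, 2024.
\bibitem{rosenbaum} P.~R. Rosenbaum. Confidence intervals for uncommon but dramatic responses to treatment. \emph{Biometrics}, 63:1164--1171, 2007.
\bibitem{smirnov} G.~Smirnov. Detecting adversarial attacks on random samples. arXiv:2408.06166, 2024.
\bibitem{spokoiny} V.~G. Spokoiny. Adaptive hypothesis testing using wavelets. \emph{Ann. Statist.}, 24:2477--2498, 1996.
\bibitem{stein} C.~Stein. \emph{Approximate Computation of Expectations}. Institute of Mathematical Statistics, 1986.
\bibitem{wanggao} Q.~Wang and C.~Gao. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749, 2026.
\end{thebibliography}
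\end{document}
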